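# Does Diversity Prevent Overfitting in Multi-Model Subset Selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Multi-Model Subset Selection (RMSS) fits $G$ trimmed regressions, each on at most $t$ of $p$ predictors, with no predictor used more than $u$ times. We ask how well these models can all fit pure noise. Without trimming, we determine the order of the worst-case degrees of freedom of the ensemble for all $(p,t,u,G)$ with $tG\le pu$. At maximal diversity they are bounded for $t=1$, asymptotic to $2\log p/\log\log p$ for $t=2$, and of order $t\log(ep/t)$ for $t\ge3$. The last rate is that of best subset selection, so from three predictors per model onward diversity saves at most a constant factor. For Gaussian predictors, we locate a sharp threshold at which the models pass from explaining none of the noise to explaining all of it. For fixed $t\ge2$, maximal diversity and $m=o(n)$ trimmed observations, it is $(t-1)\log p=n\log\{n/(\sqrt n+m)\}$. This lies beyond the point where the best single model fits the noise. The advantage disappears if a fixed fraction of the sample is trimmed, or if $t\ge3$ and the predictors are Cauchy. All proofs are in the appendices.

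## 1 Introduction

When predictors greatly outnumber observations, a search over small subsets will find a model that fits well even if the response is unrelated to every predictor. Many good models on disjoint sets of predictors look like much stronger evidence. A few predictors can be lucky, but it seems that they cannot all be.

Christidis, Van Aelst and Zamar (2022) turned this multiplicity of good models into an estimator, which fits several sparse models jointly and limits how often a predictor is reused. Christidis and Cohen Freue (2023) let each model also discard its own outliers, and called the result RMSS. They describe the diversity constraint as a form of regularization against overfitting, and support this view with simulations. To our knowledge, the amount of protection it provides has not been determined.

In this article, we determine it. The intuition above is correct when the selected predictors are well conditioned. In general, however, predictors that are individually uncorrelated with the response can nearly cancel and leave a remainder proportional to it. The question is whether a design can be *partitioned* into such groups for a typical response. We show that pairs can do this, at the price of a factor $\log\log p$, and that triples can do it at the price of a constant. For Gaussian predictors we find exactly when such partitions appear, and we show that trimming makes them appear earlier.

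Section 2 reviews related work. Section 3 defines the degrees of freedom of the ensemble and gives benchmarks. Section 4 treats worst-case designs and Section 5 treats random designs. Section 6 concludes.

## 2 Literature Review

Throughout, $X\in\mathbb R^{n\times p}$ is the design and $y\sim N(0,I_n)$ is independent of $X$. We write $X_{I,S}$ for the submatrix with rows $I$ and columns $S$, and $P_S$ for the projection onto the span of the columns in $S$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 2.1 Single-Model Methods

The degrees of freedom $\sum_i\operatorname{Cov}(\hat y_i,y_i)$ of a fit $\hat y$ measure the optimism of its training error (Efron, 1986). Tibshirani (2015) computed the part due to model search for best subset selection (BSS) with orthogonal predictors. Janson, Fithian and Hastie (2015) showed that the degrees of freedom of BSS can be unbounded under a nonzero mean, which is one reason to work with a pure-noise response. Fan, Shao and Zhou (2018) derived the distribution of the largest spurious correlation attainable with $t$ random predictors. Thompson (2022) combined BSS with least trimmed squares. In all of these, a single favorable subset is enough to produce a good fit.

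### 2.2 Ensemble Methods

Reeve and Brown (2018) computed the degrees of freedom of negative correlation ensembles with fixed basis functions. Mentch and Zhou (2020) argued that random feature subsampling lowers degrees of freedom, and Chen, Klusowski, Tan and Yu (2025) analyzed this effect for forward selection with orthogonal predictors. These results do not cover supports that are optimized jointly. The effects we find are also absent from orthogonal designs.

## 3 Degrees of Freedom of Diverse Ensembles

RMSS minimizes

$$
\sum_{g=1}^G\big\|y_{I_g}-X_{I_g,S_g}\beta^g\big\|^2 \tag{1}
$$

over coefficients $\beta^g$, subsamples with $|I_g|\ge h$, and *feasible* supports $S_1,\dots,S_G$. Feasible means that $|S_g|\le t$ and that each predictor lies in at most $u$ supports. We write $m=n-h$. We assume $1\le u\le G$ and $tG\le pu$, so that there are enough predictors to fill the models. Define

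$$
H=\log\frac{ep}{t},\qquad L=\log\frac{epu}{tG}.
$$

Then $1\le L\le H$ and $u/G=e^{L-H}$. There is no diversity when $L=H$. We speak of *maximal diversity* when $L$ is bounded, as it is for $u=1$ and $G=\lfloor p/t\rfloor$.

In this section and the next, $h=n$. The ensemble fit is $\hat y=G^{-1}\sum_gP_{S_g}y$, and its degrees of freedom for a fixed design are

$$
\operatorname{df}(X)=\mathbb E\langle y,\hat y\rangle=\mathbb E\max_{\text{feasible}}\frac1G\sum_{g=1}^G\|P_{S_g}y\|^2. \tag{2}
$$

Because (2) is a maximum, upper bounds on it apply to any algorithm for choosing feasible supports. By the Cauchy–Schwarz and Jensen inequalities, the prediction error satisfies

$$
\operatorname{df}(X)^2/n\le\mathbb E\|\hat y\|^2\le\operatorname{df}(X). \tag{3}
$$

**Proposition 1.** (Benchmarks)

(I) For every design, $\operatorname{df}(X)\le6tH$.

(II) If every $t$ columns, scaled to unit length, have a Gram matrix with smallest eigenvalue at least $\kappa>0$, then $\operatorname{df}(X)\le2tL/\kappa$.

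(III) If $X=I_p$, then $\operatorname{df}(X)\asymp tL$ and $\mathbb E\|\hat y\|^2\le2tLu/G$.

The proof uses standard arguments and is given in Appendix A. On well-conditioned designs, diversity replaces $H$ by $L$. At maximal diversity, the whole search then costs no more, in order, than fitting one prespecified model.

## 4 Worst-Case Designs

The bound in Proposition 1(I) needs no assumption on the design. The next theorem shows how much of the improvement in (II) survives without one. Let $\operatorname{df}^*$ be the supremum of $\operatorname{df}(X)$ over all $n$ and all $X\in\mathbb R^{n\times p}$.

**Theorem 1.** (Worst-Case Degrees of Freedom)

(I) If $t=1$, then $\operatorname{df}^*\asymp L$.

(II) If $t=2$, then $\operatorname{df}^*\asymp H/\log(eH/L)$. Moreover, as $H/L\to\infty$,
$$
\operatorname{df}^*=(2+o(1))\frac{H}{\log(H/L)}.
$$

(III) If $t\ge3$, then $\operatorname{df}^*\asymp tH$, whatever the values of $u$ and $G$.

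The proof is in Appendix B. For $p\ge8t$, the design constructed for (III) has $O(tH)$ rows. By (3), its prediction error is also of order $tH$. Thus the variance reduction in Proposition 1(III) is lost as well, even when the models have no predictor in common.

The difference between two and three predictors has a probabilistic counterpart. The expectation of a sum of two random variables, when it exists, is determined by their marginal laws, but this fails for three (Simons, 1977). Part (III) is built from an explicit example of the failure due to Puccetti, Rigo, Wang and Wang (2019). It allows each predictor in a triple to be independent of the response while a fixed combination of the three records its signs.

Part (II) rests on an inequality that may be of separate interest (Lemma 2). It implies that, with high probability, a centered Gaussian process on $N$ points is Lipschitz for its canonical metric, with constant $\sqrt{(2+o(1))\log N/\log\log N}$, once $o(N)$ points are deleted. A union bound gives only $O(\sqrt{\log N})$. Disjoint pairs stretched by a random projection also appear in the matching covers of Arora, Rao and Vazirani (2009). Their analysis assumes a triangle inequality for squared distances, which a design need not satisfy.

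## 5 Random Designs

We now allow trimming. Let $R\in[0,1]$ be the minimum of (1) divided by $G\|y\|^2$. Then $R\to1$ means that almost every model explains almost none of the noise, and $R\to0$ means that almost every model fits it almost perfectly. Limits are taken as $n\to\infty$, and the other parameters may vary with $n$.

### 5.1 The Gaussian Threshold

**Theorem 2.** (Threshold for Spurious Multiplicity) Let $X$ have independent $N(0,1)$ entries and let $t\ge2$. Suppose that
$$
\delta=\sqrt{\frac{tL}{n}}+\frac mn\longrightarrow0,\qquad\text{and put}\qquad\Theta=\frac{(t-1)H}{n\log(1/\delta)}.
$$

(I) If $\limsup\Theta<1$, and either $t$ is bounded or $m=0$, then $R\to1$ in probability.

(II) If $\liminf\Theta>1$ and $\log\log(3t)=o(H)$, then $R\to0$ in probability.

The proof, in Appendix D, uses a stepwise packing lemma from Appendix C. The side condition in (II) is automatic for bounded $t$.

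For comparison, a single model fits the noise as soon as $tH/n\to\infty$, under the same side condition (Appendix D). Take fixed $t$, no trimming and maximal diversity. Throughout the range $n\ll\log p\ll n\log n$, BSS explains all of the noise while the diverse models explain none of it. Trimming $m=n^a$ observations, $0<a<1$, puts the threshold at
$$
\log p=\min\{\tfrac12,\,1-a\}\,\frac{n\log n}{t-1}.
$$
Trimming therefore starts to erode the protection at about $\sqrt n$ observations.

The theorem also covers polynomially many predictors. For $p=n^2$, $m=0$ and maximal diversity, the transition occurs at $t\sim n\log\log n/(2\log n)$. BSS fits the noise whenever $t\gg n/\log n$.

### 5.2 Trimming and Heavy Tails

**Theorem 3.** (Loss of Protection) Let $t$ be fixed and $(\log p)/n\to\infty$. Then $R\to0$ in probability, whatever the values of $u$ and $G$, in each of the following cases.

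(I) The entries of $X$ are independent $N(0,1)$, $t\ge2$ and $\liminf m/n>0$.

(II) The entries of $X$ are independent standard Cauchy, $t\ge3$ and $m\ge0$.

The proof is in Appendix E. A breakdown point bounded away from zero requires $\liminf m/n>0$. By (I), this removes the entire range $n\ll\log p\ll n\log n$ of protection. In (II), three predictors are necessary: for $t=2$, $m=0$ and maximal diversity, Theorem 1(II) gives $R\to1$ on every design with $\log p=o(n\log n)$.

## 6 Summary and Future Works

We determined how much the diversity constraint of RMSS limits the fitting of noise. On well-conditioned designs, maximal diversity removes the logarithmic cost of subset search. In the worst case it saves a factor of order $\log\log p$ for pairs and only a constant for larger models. On Gaussian designs the protection ends at a sharp threshold, which trimming lowers.

The results suggest a safeguard for the untrimmed method. If the search is restricted to supports whose normalized Gram matrix has smallest eigenvalue at least $\kappa$, the proof of Proposition 1(II) gives the bound $2tL/\kappa$ on every design.

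We have not determined the sharp constant in Theorem 1(III), or the threshold when $t$ grows and $m>0$. Our lower bounds on overfitting concern the global optimum of (1). Whether the local algorithms used in practice attain them remains open.

## Appendix A: Benchmarks

**Lemma 1.** Let $Z_1,\dots,Z_p\ge0$ satisfy $\mathbb P(Z_j>s)\le e^{-s^2/2}$ for all $s\ge0$. Then
$$
\mathbb E\max_{\text{feasible}}\frac1G\sum_g\sum_{j\in S_g}Z_j^2\le2tL.
$$

*Proof.* For $\lambda\ge0$, the maximum is at most $t\lambda+(u/G)\sum_j(Z_j^2-\lambda)_+$, and $\mathbb E(Z_j^2-\lambda)_+\le2e^{-\lambda/2}$. Take $\lambda=2(L-1)$. $\square$

The lemma applies to absolute values of standard normal variables. Let $\|y\|_{(m)}^2$ be the sum of the $m$ largest $y_i^2$. The case $u=G=1$ gives

$$
\mathbb E\|y\|_{(m)}^2\le2m\log(en/m), \tag{A.1}
$$

where the right side is read as zero if $m=0$.

**Proof of Proposition 1.** (I) There are at most $e^{tH}$ supports of size at most $t$, and $\mathbb E\exp(\|P_Sy\|^2/4)\le2^{t/2}$ for each. Jensen's inequality gives $\mathbb E\max_S\|P_Sy\|^2\le4tH+2t\log2\le6tH$.

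(II) Let $v_j$ be the normalized columns. Then $\|P_Sy\|^2\le\kappa^{-1}\sum_{j\in S}\langle y,v_j\rangle^2$, and Lemma 1 applies.

(III) Put $k=\lfloor G/u\rfloor$ and form $kt$ disjoint groups of $q=\lfloor p/(kt)\rfloor\ge\max(1,e^{L-1}/2)$ coordinates. The largest $y_j^2$ in a group has mean at least $c\log(eq)\ge cL/2$. Arrange the maximizing coordinates into $k$ disjoint supports and use each $u$ times. This fills at least $G/2$ models, so $\operatorname{df}(X)\ge ctL$. The upper bound is (II). Finally, $\hat y_j=w_jy_j$ with $0\le w_j\le u/G$, so $\|\hat y\|^2\le(u/G)\langle y,\hat y\rangle$. $\square$

## Appendix B: Worst-Case Degrees of Freedom

For upper bounds we may assume that no column is zero, since replacing a zero column cannot decrease (2). Theorem 1(I) then follows from Proposition 1(II) with $\kappa=1$ and Proposition 1(III).

**Lemma 2.** (Gaussian Increments) Let $z_1,\dots,z_N\in\mathbb R^n$ and $0<\eta<1/3$. There are nonnegative functions $M_1,\dots,M_N$ of $y$, with $\mathbb EM_a\le2\eta^{-1/2}\log N$, such that for all $K>1$ and all $z_a\ne z_b$,
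$$
\frac{\langle y,z_a-z_b\rangle^2}{\|z_a-z_b\|^2}\le\frac{100K}{\eta^4}\log(e+M_a+M_b)+\frac{2\log N}{(1-3\eta)^2\log K}.
$$

*Proof.* We show that a large increment makes $z_a$ hard to estimate over a range of noise levels, while the estimation error integrated over all noise levels is at most $2\log N$.

*Step 1: the integrated error.* For $s>0$ and $w\in\mathbb R^n$, let
$$
\hat z_s(w)=\frac{\sum_jz_je^{-s\|w-z_j\|^2/2}}{\sum_je^{-s\|w-z_j\|^2/2}},\qquad U_a=\sqrt s\,\|z_a-\hat z_s(w)\|,\qquad V_a=\sqrt s\,\langle y,z_a-\hat z_s(w)\rangle.
$$
Write $\mathbb E_a$ for expectation over $w\sim N(z_a,I_n/s)$ with $y$ fixed, and put $D_a(s)=\mathbb E_aU_a^2$. We claim that

$$
\int_0^\infty D_a(s)\,\frac{ds}s\le2\log N. \tag{B.1}
$$

This is a case of the mismatched estimation identity of Verdú (2010), and can be checked directly. With $W\sim N(0,I_n)$, let
$$
F(s)=\mathbb E\log\sum_j\exp\{\sqrt s\langle W,z_j-z_a\rangle-s\|z_j-z_a\|^2/2\}.
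$$
Gaussian integration by parts gives $F'(s)=-D_a(s)/(2s)$. Also $F(0)=\log N$, and the term $j=a$ shows that $F\ge0$. This proves (B.1).

*Step 2: the functions $M_a$.* Let $\lambda=(1-\eta)/2$ and $\psi_a=V_a^2/U_a^2$, with $\psi_a=0$ if $U_a=0$. Define
$$
M_a(s)=\mathbb E_a\big[U_a^2e^{\lambda\psi_a}\big],\qquad M_a=\int_0^\infty M_a(s)\,\frac{ds}s.
$$
For fixed $(s,w)$ with $U_a>0$, the variable $\psi_a$ is $\chi^2_1$, so $e^{\lambda\psi_a}$ has mean $\eta^{-1/2}$. Fubini's theorem and (B.1) give the stated bound on $\mathbb EM_a$.

Put $f_a=\log(1+U_a^2e^{\lambda\psi_a})$. Then

$$
\lambda V_a^2\le\max(1,U_a^2)\,f_a. \tag{B.2}
$$

Indeed, if $U_a\ge1$ then $f_a\ge\lambda\psi_a$. If $U_a<1$, concavity gives $f_a\ge\log(1-U_a^2+U_a^2e^{\lambda\psi_a})\ge\lambda U_a^2\psi_a$.

*Step 3: one noise level.* Fix $y,a,b$ with $M_a+M_b<\infty$. Write
$$
\xi=\frac{|\langle y,z_a-z_b\rangle|}{\|z_a-z_b\|},\qquad\Lambda=\log(e+M_a+M_b),\qquad\tau=s\|z_a-z_b\|^2.
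$$
Call $s$ regular if $M_a(s)+M_b(s)\le M_a+M_b$. By Markov's inequality, the other values of $s$ have $ds/s$-measure at most one.

Let $s$ be regular. Jensen's inequality gives $\mathbb E_af_a\le\Lambda$. The two Gaussian laws of $w$ have Kullback–Leibler divergence $\tau/2$, so the Donsker–Varadhan inequality gives
$$
\mathbb E_af_b\le\tau/2+\log\mathbb E_be^{f_b}\le\tau/2+\Lambda.
$$
We have $|V_a-V_b|=\xi\sqrt\tau$ and $U_b\le U_a+\sqrt\tau$. By (B.2) and Cauchy–Schwarz,
$$
\xi\sqrt\tau\le\mathbb E_a|V_a|+\mathbb E_a|V_b|\le\lambda^{-1/2}\big(1+\sqrt\tau+\sqrt{D_a(s)}\big)\big(\sqrt{\tau/2}+2\sqrt\Lambda\big).
$$
Equivalently,

$$
\sqrt{1-\eta}\;\xi\le\big(1+\sqrt\tau+\sqrt{D_a(s)}\big)\big(1+\sqrt{8\Lambda/\tau}\big). \tag{B.3}
$$

*Step 4: integration.* We may assume $\xi^2>100K\Lambda/\eta^4$. Consider the regular $s$ with $8\Lambda/\eta^2\le\tau\le\eta^2\xi^2/4$. Their $ds/s$-measure is at least $\log\{\eta^4\xi^2/(32\Lambda)\}-1\ge\log K$. For these $s$ we have $1+\sqrt\tau\le\eta\xi$, and (B.3) yields
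$$
\sqrt{D_a(s)}\ge\Big(\frac{\sqrt{1-\eta}}{1+\eta}-\eta\Big)\xi\ge(1-3\eta)\xi.
$$
By (B.1), $(1-3\eta)^2\xi^2\log K\le2\log N$. $\square$

The Lipschitz statement in Section 4 follows by deleting the points with $M_a>\log^2N$, taking $K=\log N/(\log\log N)^3$, and letting $\eta\to0$ slowly.

### Proof of Theorem 1(II)

It suffices to prove the asymptotic formula. When $H/L$ is bounded, the order statement follows from Proposition 1(I) and (III).

**Upper bound.** Apply Lemma 2 to the $2p$ points $\pm v_j$, where the $v_j$ are the normalized columns. For a support $S=\{j,k\}$ with nonparallel columns, choose a sign $\sigma$ with $\langle v_j,\sigma v_k\rangle\ge0$. The vectors $v_j+\sigma v_k$ and $v_j-\sigma v_k$ are orthogonal, and the first has squared length at least two. Hence
$$
\|P_Sy\|^2\le\langle y,v_j\rangle^2+\langle y,v_k\rangle^2+\frac{\langle y,v_j-\sigma v_k\rangle^2}{\|v_j-\sigma v_k\|^2}.
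$$
For supports of rank at most one, the last term is not needed.

By Lemma 1, the first two terms contribute at most $4L$ to (2). Each of the $2p$ points is used by at most $u$ models. By Jensen's inequality, the average of $\log(e+M_a+M_b)$ over the models therefore has expectation at most
$$
\log\Big(e+\frac{4pu}{G\sqrt\eta}\log(2p)\Big)\le C_\eta(L+\log H).
$$
Since $\log(2p)\le H+1$, we obtain
$$
\operatorname{df}^*\le C'_\eta K(L+\log H)+\frac{2(H+1)}{(1-3\eta)^2\log K}.
$$
Put $\omega=H/(L+\log H)$. It lies between $\frac12\min(H/L,H/\log H)$ and $H/L$, so $\log\omega\sim\log(H/L)$. With $K=\omega/\log^2\omega$, the first term is $o(H/\log\omega)$ and $\log K\sim\log\omega$. Finally let $\eta\downarrow0$.

**Lower bound.** We use Theorem 2(II), whose proof does not depend on this appendix. Fix $0<\gamma<1$ and take a Gaussian design with $m=0$ and $n=\lfloor(2-\gamma)H/\log(H/L)\rfloor$. Then $\delta=\sqrt{2L/n}$ satisfies $\log(1/\delta)\sim\frac12\log(H/L)$, so $\Theta\to2/(2-\gamma)>1$. Therefore
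$$
\operatorname{df}^*\ge\mathbb E\big[(1-R)\|y\|^2\big]=(1-o(1))n.
$$
Let $\gamma\downarrow0$. $\square$

### Proof of Theorem 1(III)

**Upper bound.** This is Proposition 1(I).

**Lower bound.** If $p<8t$, then $H$ is bounded and Proposition 1(III) suffices. Otherwise let $d=\lfloor\log_8(p/t)\rfloor\ge1$, and let $N$ be the largest multiple of $8^d$ not exceeding $p/t$. Then $N\ge p/(2t)$.

We use Example 2.6 of Puccetti et al. (2019). Let $\mathbb P(Z=k)=2^{-k-1}$ for $k\ge0$, and put $V=2^Z$. Consider two laws for a triple $(A,B,C)$:

- Type 0: $(V,V,V)$.
- Type 1: $(2V,1,V)$ or $(1,2V,V)$, according to an independent fair coin.

In both, each entry has the law of $V$. The combination $A+B-2C$ equals the type.

For $T\subseteq\{1,\dots,d\}$, generate three vectors in $\mathbb R^d$ with independent rows, of type 1 on $T$ and type 0 elsewhere. Then $A+B-2C=\mathbf 1_T$, and each vector has the same law $\mu$, which does not depend on $T$. Define a block of the design by including $3\lfloor N\mu(v)\rfloor$ copies of each vector $v$, with a third of the copies reserved for each position in a triple. The block has at most $3N$ columns.

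Fix $T$. An outcome of the geometric variables and coins has probability $2^{-\sum_i(Z_i+1)-|T|}$. Keep the outcomes with $\sum_i(Z_i+1)\le2d$. Their probabilities are multiples of $8^{-d}$ and sum to $\mathbb P\{\mathrm{Bin}(2d,1/2)\ge d\}\ge1/2$. For a kept outcome of probability $\pi_0$, list its triple $N\pi_0$ times. A vector $v$ then appears in each position at most $\lfloor N\mu(v)\rfloor$ times. Thus, for every $T$, the block contains $N/2$ disjoint triples whose spans contain $\mathbf 1_T$.

Let $X$ be block diagonal with $r=\lfloor t/3\rfloor$ copies of this block, padded with zero columns. In each block take $T=\{i:y_i>0\}$. Joining one triple from each block gives $N/2$ disjoint supports of size at most $t$, each satisfying
$$
\|P_Sy\|^2\ge\sum_{\text{blocks}}\frac1d\Big(\sum_{i\in\text{block}}(y_i)_+\Big)^2.
$$
The right side has mean at least $rd/(2\pi)$. Using each support up to $u$ times fills $\min(G,uN/2)\ge G/4$ models. Hence $\operatorname{df}(X)\ge rd/(8\pi)\ge ctH$. $\square$

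## Appendix C: Stepwise Packing

The next lemma turns a joint law for one model into many disjoint models. It uses rejection sampling, in the spirit of the soft covering lemma of Wyner (1975). All of its objects may vary with $n$.

**Lemma 3.** Let $t\ge2$ and let $(x_1,\dots,x_t)$ have joint law $\nu$, with every marginal equal to $\mu$. Suppose that the conditional law of each $x_k$ given $x_1,\dots,x_{k-1}$ has $\mu$-density at most $B$. Suppose also that $\nu(\mathcal E)\to1$ and
$$
\frac{N}{B\log^2(tN)}\to\infty.
$$
Then $tN$ independent draws from $\mu$ contain $(1-o_{\mathbb P}(1))N$ disjoint ordered $t$-tuples belonging to $\mathcal E$.

*Proof.* Fix $0<\eta<1$. Put $N'=\lfloor(1-\sqrt\eta)N\rfloor$ and $A=\eta N/\log(eN)$. We fill $N'$ slots in $t$ stages, and in stage $k$ every slot receives its $k$th vector.

Suppose that $\ell$ slots are still waiting in the current stage, and put $Q_\ell=(1+\eta)\ell+A$. For a waiting slot $g$, let $f_g$ be the conditional $\mu$-density of its next vector given its contents. Read the next draw $x$. If $\sum_gf_g(x)\le Q_\ell$, give $x$ to slot $g$ with probability $f_g(x)/Q_\ell$. In all remaining cases discard it.

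Compare this with an ideal process. At each step it selects each waiting slot $g$ with probability $1/Q_\ell$, or no slot with the remaining probability, and gives the selected slot a fresh vector with density $f_g$. Here the order of service is independent of the vectors, and the completed slots are independent with law $\nu$.

From a common state, the transitions of the two processes differ in total variation by at most $B\,\mu\{x:\sum_gf_g(x)>Q_\ell\}$. In the ideal process, given the order of service and for $\mu$-almost every $x$, the variables $f_g(x)$ are independent, lie in $[0,B]$ and have mean one. Chernoff's bound gives
$$
\mathbb P\Big(\sum_gf_g(x)>Q_\ell\Big)\le\exp\Big\{\frac{(e^\eta-1)\ell-\eta Q_\ell}B\Big\}\le e^{-\eta A/B}.
$$
The processes can therefore be coupled to agree for $tN$ steps, except with probability $tNBe^{-\eta A/B}\to0$.

The ideal process takes at least $tN'$ steps, and its expected duration is
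$$
t\sum_{\ell=1}^{N'}Q_\ell/\ell\le tN'+2\eta tN.
$$
By Markov's inequality, it finishes within $tN$ steps with probability at least $1-2\sqrt\eta$. All but $o_{\mathbb P}(N)$ of its tuples belong to $\mathcal E$. Since $\eta$ is arbitrary, the lemma follows. $\square$

## Appendix D: The Gaussian Threshold

Since $\delta\to0$, both $t$ and $m$ are $o(n)$.

### Proof of Theorem 2(I)

Choose $0<\gamma<1/2$ with $\Theta\le1-2\gamma$ eventually. Put $\delta_1=\delta^{1-\gamma}$ and fix $0<\eta<1$. We may assume that $|I_g|=h$ and that each $\beta^g$ is a least squares fit on its support and subsample.

**Most models use ordinary predictors.** Let
$$
Z_j=\max_{|I|=h}\frac{|\langle X_{I,j},y_I\rangle|}{\|y\|},\qquad E_g=\sum_{j\in S_g}Z_j^2.
$$
Given $y$, the variable $Z_j$ is a 1-Lipschitz function of column $j$. Write the inner product on $I$ as the full inner product minus the trimmed part. By Cauchy–Schwarz and (A.1), the conditional mean $\bar z$ of $Z_j$ satisfies
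$$
\bar z\le1+\sqrt{2m\log(en/m)}\,\frac{\|y\|_{(m)}}{\|y\|}=O_{\mathbb P}\Big(1+\frac{m\log(en/m)}{\sqrt n}\Big).
$$
By Gaussian concentration, Lemma 1 applies conditionally to $(Z_j-\bar z)_+$. Since $t$ is bounded or $m=0$,
$$
\frac1G\sum_gE_g\le2t\bar z^2+O_{\mathbb P}(tL)=O_{\mathbb P}\big(n\delta^2\log^2(e/\delta)\big)=o_{\mathbb P}(n\delta_1^2).
$$
Thus all but $o_{\mathbb P}(G)$ models have $E_g\le\eta n\delta_1^2/2$.

**Such a model fits only if it is nearly singular.** With probability tending to one, $\|y\|_{(m)}^2\le\eta\|y\|^2/2$. Suppose that one of these models has loss at most $(1-\eta)\|y\|^2$. Its fitted vector $v=X_{I_g,S_g}\beta^g$ then satisfies
$$
\frac\eta2\|y\|^2\le\|v\|^2=\langle y_{I_g},v\rangle\le\|y\|\sqrt{E_g}\,\|\beta^g\|.
$$
It follows that $\sigma_{\min}(X_{I_g,S_g})\le\|v\|/\|\beta^g\|\le\sqrt{2E_g/\eta}\le\sqrt n\,\delta_1$.

**There are few nearly singular supports.** Let $A$ be an $h\times k$ Gaussian matrix with $1\le k\le t$. Except with probability $e^{-cn/\delta_1^2}$, its operator norm is at most $\sqrt n/\delta_1$. A $\delta_1^2$-net of the unit sphere gives
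$$
\mathbb P\{\sigma_{\min}(A)\le\sqrt n\,\delta_1\}\le e^{-cn/\delta_1^2}+(3/\delta_1^2)^t\,\mathbb P(\chi_h^2\le4n\delta_1^2)\le\delta_1^{(1-o(1))n}.
$$
Here we used $\mathbb P(\chi_h^2\le4n\delta_1^2)\le(C\delta_1)^h$.

There are at most $e^{tH}$ supports and $2^n$ subsamples, and a nonempty support is used at most $u$ times. The expected fraction of nearly singular models is therefore at most
$$
\frac uGe^{tH}2^n\delta_1^{(1-o(1))n}=\exp\big\{L+(t-1)H-(1-\gamma-o(1))\,n\log(1/\delta)\big\}\to0.
$$
Hence $R\ge1-\eta-o_{\mathbb P}(1)$ for every $\eta$. $\square$

### Proof of Theorem 2(II)

It suffices to find $(1-o_{\mathbb P}(1))G/u$ disjoint supports whose losses are uniformly $o(n)$. We use each up to $u$ times and leave the remaining models empty. Choose $0<\gamma<1$ with $\Theta\ge1+2\gamma$ eventually. Since $tL\le n\delta^2$, we have $L=o(H)$.

**A law for one model.** Let $d\in\{n-1,n\}$, and let $\theta$ be the angle between a standard Gaussian vector in $\mathbb R^d$ and a fixed direction. Since $\sin^2\theta$ has the $\mathrm{Beta}((d-1)/2,1/2)$ law, the variable $-(d-1)\log\sin\theta$ has density at least $ce^{-w}/\sqrt w$ at $w>0$. Thus, for $w\ge1$,

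$$
\mathbb P\{\theta<\pi/2,\ w\le-(d-1)\log\sin\theta\le w+1\}\ge ce^{-w}/\sqrt w. \tag{D.1}
$$

Set $w=(1+\gamma)(d-1)\log(1/\delta)/(t-1)$, which tends to infinity. We use successive cancellation, as in the sparse regression encoder of Venkataramanan, Sarkar and Tatikonda (2014), but we start from a predictor rather than from the response.

Draw $x_1\sim N(0,I_d)$ and put $r_1=x_1$ and $c_1=1$. For $k\ge2$, draw $x_k$ from $N(0,I_d)$ conditioned on its angle $\theta_k$ with $-r_{k-1}$ satisfying the event in (D.1). Let
$$
c_k=\|r_{k-1}\|\cos\theta_k/\|x_k\|>0,\qquad r_k=r_{k-1}+c_kx_k,
$$
so that $\|r_k\|=\|r_{k-1}\|\sin\theta_k$.

By rotation invariance, each $x_k$ is marginally $N(0,I_d)$. The conditional densities are at most $B=Ce^w\sqrt w$, and $w\le(1+\gamma)H/(1+2\gamma)$. Since $\log\log(3t)=o(H)$, Lemma 3 applies whenever $\log N\sim H$.

With probability tending to one, all $\|x_k\|$ lie in $[\sqrt n/2,2\sqrt n]$. On this event,

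$$
\Big\|\sum_kc_kx_k\Big\|=\|r_t\|\le2\sqrt n\,\delta^{1+\gamma},\qquad\sum_kc_k\ge c\sqrt{\frac t{\log(1/\delta)}}. \tag{D.2}
$$

The first bound follows from the choice of $w$. For the second, note that $\cos\theta_k\ge\sqrt{1-\sin\theta_k}$ and $1-\sin\theta_k\le(w+1)/(d-1)\le8\log(1/\delta)/t$. Hence
$$
c_k\|x_k\|\ge\big(\|r_{k-1}\|-\|r_k\|\big)\sqrt{\frac t{8\log(1/\delta)}},
$$
and the right side telescopes.

By passing to subsequences, we may assume that one of the following two cases holds for all $n$.

**Case 1: $\delta\le2\sqrt{tL/n}$.** We fit without trimming, so we may rotate $y$ onto the first coordinate axis. Retain the columns whose first coordinate has absolute value at least $b=\delta^{\gamma/2}\sqrt L$, and change signs to make that coordinate positive.

Let $q$ be the probability of retaining a column. Along subsequences with $L$ bounded, $q\to1$. Along those with $L\to\infty$, $q=e^{-o(L)}$. In both cases $q\ge(1-o(1))e^{1-L}$. With probability tending to one, we therefore retain at least $tN$ columns, for a deterministic $N\sim pq/t$ with $N\ge(1-o(1))G/u$ and $\log N\sim H$.

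The last $n-1$ coordinates of the retained columns are independent standard Gaussian vectors. Lemma 3 groups them into $(1-o_{\mathbb P}(1))N$ tuples satisfying (D.2) with positive coefficients. For each tuple, the corresponding combination of the full columns has first coordinate at least
$$
b\sum_kc_k\ge c\sqrt n\,\delta^{1+\gamma/2}\big/\sqrt{\log(1/\delta)}.
$$
Its remaining part has length at most $2\sqrt n\,\delta^{1+\gamma}$. Its angle with $y$ thus tends to zero uniformly, as required.

**Case 2: $\delta\le2m/n$.** Here $m\ge\sqrt n$. Condition on $y$ with $\sum_i|y_i|\le n$, an event of probability tending to one. Take $d=n$ and put $s_i=my_i/n$.

We modify $x_1$ by the standard reflection coupling. Let $\phi$ be the standard normal density. Independently in each row, replace the entry $x$ by $x+s_i$ with probability $\min\{1,\phi(x+s_i)/\phi(x)\}$, and by $-x$ otherwise. The new entry has density
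$$
\min\{\phi(z-s_i),\phi(z)\}+\big[\phi(z)-\min\{\phi(z),\phi(z-s_i)\}\big]=\phi(z).
$$
The modified vector $x_1'$ is therefore standard Gaussian. The conditional densities of the later vectors are mixtures of the previous ones, so they remain at most $B$.

Row $i$ is reflected with probability at most $|s_i|/\sqrt{2\pi}$, independently of the other rows. The number of reflected rows has mean at most $0.4m$, so it is at most $m$ with probability tending to one. On every other row,
$$
x_1'+\sum_{k\ge2}c_kx_k=\frac mn\,y+r_t.
$$
Multiply by $n/m$ and trim the reflected rows. By (D.2), the loss is at most $(n/m)^2\|r_t\|^2\le16n\delta^{2\gamma}$. Now apply Lemma 3 with $N=\lfloor p/t\rfloor\ge(1-o(1))G/u$, taking $\mathcal E$ to be the set of tuples whose minimal trimmed loss satisfies this bound. $\square$

**The single-model comparison.** Split the columns into $t$ groups of $\lfloor p/t\rfloor$ and start from the residual $y$. Suppose that $\log\log(3t)=o(H)$. By (D.1) with $w=H/2$, each successive group contains a column that shrinks the residual by a factor at most $e^{-H/(2n)}$, except with probability $\exp(-ce^{H/2}/\sqrt H)=o(1/t)$. So BSS has loss $o_{\mathbb P}(n)$ if $tH/n\to\infty$.

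## Appendix E: Trimming and Heavy Tails

**Proof of Theorem 3(I).** Choose $m'\le m$ with $\sqrt n\ll m'=o(n)$ and $\log(n/m')=o(H/n)$. Apply Case 2 of Appendix D with $m'$ trimmed observations, $u=1$ and $G=\lfloor p/t\rfloor$. Then $\Theta\to\infty$, and we obtain $(1-o_{\mathbb P}(1))p/t$ disjoint supports with losses uniformly $o(n)$. Trimming more observations cannot increase these losses, and $G/u\le p/t$ for every admissible $(u,G)$. $\square$

**Proof of Theorem 3(II).** We use Theorem 4.2 of Puccetti et al. (2019) for three variables: there exist three standard Cauchy variables with almost surely constant sum $a$ if and only if $|a|\le3(\log2)/\pi$. In particular, they exist for $|a|\le1/2$.

Fix $K>0$ and $0<\zeta<1$. Condition on $y$, and let $\bar y$ be $y$ with its entries clipped to $[-K,K]$. Applying the theorem independently in each row gives vectors $x_1,x_2,x_3$, each with the product Cauchy law $\mu$, such that $2K(x_1+x_2+x_3)=\bar y$.

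Put $N=\lfloor p/3\rfloor$ and $B=\sqrt N$, and partition $\mathbb R^n$ into grid cubes of side $\zeta$. A Cauchy variable rounded to this grid has finite entropy. Minus the logarithm of the mass of the cube containing a draw from $\mu$ therefore has mean $O(n)=o(\log B)$. By Markov's inequality, the cubes of mass less than $1/B$ have total mass $o(1)$. Merge them with one other cube, whose mass is at most $(\zeta/\pi)^n$. Every cell of the resulting partition has mass at least $1/B$, and the merged cell has mass $o(1)$.

Replace each $x_k$ by an independent draw $x_k'$ from $\mu$ conditioned on the cell of $x_k$. The marginals are still $\mu$, and the conditional densities are at most $B$. With probability tending to one, no $x_k$ lies in the merged cell, and then
$$
\big\|y-2K(x_1'+x_2'+x_3')\big\|\le\|y-\bar y\|+6K\zeta\sqrt n.
$$
Lemma 3 gives $(1-o_{\mathbb P}(1))p/3$ disjoint triples of columns satisfying this bound. Since $G/u\le p/3$, they fill all but $o_{\mathbb P}(G)$ models. By the law of large numbers, $\|y-\bar y\|^2/n\to\mathbb E(|y_1|-K)_+^2$. Taking $K$ large and then $\zeta$ small completes the proof. $\square$
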